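# NORMAL SOLUTIONS OF RANDOMLY PERTURBED LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian showed that the projection of $c/\varepsilon$ on the feasible region of a solvable linear program $\max cx$ is its solution of least 2-norm once $\varepsilon$ is below an unspecified threshold. We bound this threshold from both sides when the right-hand side and the cost carry independent Gaussian noise of standard deviations $\sigma$ and $\tau$. The constraint matrix is suitably scaled but otherwise arbitrary, and it is not perturbed. For $n$ variables and any $R\ge\sigma$ we give an explicit $\varepsilon$, of order $\tau\sqrt\sigma/(nR^{3/2})$ up to a logarithmic factor, for which the following holds at any fixed confidence level. If the perturbed program is feasible, this one projection has 1-norm at most $R$ exactly when the program has a solution of 1-norm at most $R$, and it is then that solution. For large $n$ and $R/\sigma\ge n(\ln n)^4$, this order is best possible up to a power of $\ln(R/\sigma)$.

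AMS Subject Classifications: 90C05, 90C20, 90C31, 60D05

Key Words: Linear programming, least norm solution, exact regularization, smoothed analysis

## 1. Introduction

Consider the maximization of $cx$ over a nonempty polyhedron $X$, with solution set $\bar X$. The *normal solution* is the point of $\bar X$ nearest to the origin. Call $\varepsilon>0$ *exact* if the projection of $c/\varepsilon$ on $X$ is the normal solution. Mangasarian [12, Theorem 2.1], building on [13], proved that all small $\varepsilon$ are exact if the program is solvable. He also proved that a projection which is constant for all small $\varepsilon$ is the normal solution, and that the projections diverge precisely when the program is unbounded.

None of these statements says how small $\varepsilon$ must be, and no bound on the size of the data can say so: for $X=[0,1]$ and $c>0$ the largest exact value is $c$. Allowing arbitrarily small noise in the right-hand side and the cost, we obtain with high probability:

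(i) An explicit exact value of $\varepsilon$, which depends only on the dimensions, the noise levels, the confidence level and a bound on the solution.

(ii) A test for solvability within that bound which uses one projection and no limit.

(iii) Examples showing that, when the bound is on the 1-norm and is large relative to the noise, this value is optimal up to logarithmic factors.

These results concern the perturbed program. We do not claim that its solution solves the unperturbed one.

The known deterministic descriptions of the threshold use information about the solution. Examples are a Lagrange multiplier [13, 7], a sharpness constant [3], and the exact formula of González-Sanz and Nutz [8], which is a maximum over the vertices of a polytope.

The closest work to ours is that of Friedlander, Kubal, Plan and Scott [6], who take $c$ standard Gaussian. For a polytope in the ball of radius $\rho$ they bound the probability that $\varepsilon$ is not exact by $\varepsilon\rho\sqrt n+\varepsilon^2\rho^2/2$, provided that each vertex belongs to its own normal cone. Without this hypothesis their bounds contain condition numbers of the normal cones, or a sum over the facets of those cones. Friedlander [5] allows an arbitrary mean cost and obtains sharper bounds, for 0/1 polytopes with the regularizer centered at the circumcenter. Our bound holds for every polyhedron, bounded or not, and contains no condition number. In exchange we perturb the right-hand side, and Section 3 shows that no such bound holds with noise in the cost alone. Unlike the smoothed analyses of Spielman and Teng [15, 16], we leave the matrix, and hence its sparsity, unchanged.

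Section 2 proves the main result, Theorem 2.1, which gives a finite form to each part of Mangasarian's theorem. The proof begins with the reduction to facets of normal cones in [6, Lemma 3.1], and then bounds the total Gaussian measure of these facets. For this we adapt an idea from the analysis of the simplex method by Huiberts, Lee and Zhang [9], Bach and Huiberts [2], and Bach, Black, Huiberts and Kafer [1]: when slacks are large, an edge is either long or turns through a large angle. The mean width and noise in the right-hand side both appear in [1], and such noise was used earlier in [11]. Those papers count pivots and do not treat regularization.

Section 3 proves the matching lower bound, Theorem 3.1. Its construction attains the dependence on the dimension and on both noise levels simultaneously.

We use the following notation. The scalar product is $xy$, the 2-norm is $\|x\|$, and $\|A\|$ is the spectral norm. Row $i$ of $A$ is $A_i$, and $A_I$ consists of the rows indexed by $I$. The vector of ones is $e$, the indicator vector of $J$ is $e_J$, and $x_+$ is the positive part of $x$. The 2-norm projection of $x$ on $X$ is $p_2(x,X)$, and $N(x)$ is the outer normal cone of $X$ at $x$. The standard normal density and distribution function are $\phi$ and $\Phi$. For a compact set $K$ and a standard Gaussian vector $g$, put
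$$\rho(K)=\max_{x\in K}\|x\|,\qquad w(K)=\mathsf E\max_{x\in K}gx .$$
We recall that $w(K)\le\rho(K)\sqrt n$ in $\mathbb R^n$, and that $w(K)\le\rho(K)\sqrt{2\ln M}$ if $K$ is the convex hull of $M$ points.

## 2. Normal solutions of perturbed linear programs by one projection

Let $A$ be an $m\times n$ matrix and $S\subset\{1,\dots,n\}$. Our program is

$$\text{maximize } cx\quad\text{subject to}\quad x\in X:=\{x\in\mathbb R^n\mid Ax\le b,\ x_j\ge0\text{ for }j\in S\}.\tag{2.1}$$

The program of [12] has $S=\{1,\dots,n\}$. To fix the units of $b$ we assume

$$\|A_i\|\le1\ \text{ for all } i,\qquad \|A_Ie_J\|\le\sqrt n\ \text{ whenever } |I|\le n,\ J\subset S.\tag{2.2}$$

Every system can be scaled to satisfy (2.2). It holds if $\|A\|\le1$, or if each row has 1-norm at most 1. Its second part is void if $S$ is empty. The remaining data are

$$b=b^0+\sigma\xi,\qquad c=c^0+\tau g,\tag{2.3}$$

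where $b^0,c^0$ are arbitrary, $\sigma,\tau>0$, and $\xi,g$ are independent standard Gaussian vectors. Put $L=\ln(4(m+n))$, so that $L>2$.

**2.1 Theorem** *Assume (2.2) and (2.3). Fix a nonempty compact convex set $K\ne\{0\}$, a number $\eta\in(0,1)$, and*

$$0<\varepsilon_0\le\frac{\eta\,\tau}{65\,nL\,\rho(K)\sqrt{1+w(K)/\sigma}} .\tag{2.4}$$

*With probability at least $1-\eta$, either $X$ is empty or all of the following hold.*

*a. (i) If (2.1) has a solution in $K$, then $p_2(c/\varepsilon,X)=p_2(0,\bar X)$ for all $\varepsilon\in(0,\varepsilon_0]$.*

*(ii) If $p_2(c/\varepsilon_0,X)\in K$, then (2.1) is solvable and $p_2(c/\varepsilon_0,X)=p_2(0,\bar X)$.*

*b. The program (2.1) has no solution in $K$ if and only if $p_2(c/\varepsilon_0,X)\notin K$. In particular, the projection lies outside $K$ if (2.1) is unbounded.*

**Proof** Write $\varepsilon=\varepsilon_0$, $x_\varepsilon=p_2(c/\varepsilon,X)$, $\rho=\rho(K)$ and $w=w(K)$. For $x\in X$,

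$$x\in\bar X\iff c\in N(x),\qquad x=x_\varepsilon\iff c-\varepsilon x\in N(x).\tag{2.5}$$

The point $x_\varepsilon$ minimizes $\frac\varepsilon2\|x\|^2-cx$ on $X$. Hence it is the normal solution as soon as it lies in $\bar X$. By (2.5) and convexity of $N(x)$, every positive number below an exact one is exact.

Write $X=\{x\mid Gx\le h\}$, where $G$ has at most $m+n$ rows, each of norm at most 1. Almost surely $c$ is not in the span of $n-1$ rows of $G$, so $\bar X$ is empty or a single vertex. It therefore suffices to show that $\mathsf P(F)\le\eta$, where $F$ is the event

$$X\ne\emptyset,\qquad x_\varepsilon\notin\bar X,\qquad (\{x_\varepsilon\}\cup\bar X)\cap K\ne\emptyset .$$

Any linear dependence among rows of $G$ involves a row of $A$. So for almost every $b$, the rows active at each point of $X$ are linearly independent. We consider only such $b$.

A *basis* $B$ is a set of $n$ indices of independent rows. Put $v_B=G_B^{-1}h_B$, and let $N_B$ be the cone generated by these rows. The vertices of $X$ correspond one-to-one to the *feasible* bases, those with $v_B\in X$, and for these $N(v_B)=N_B$. With $\varphi$ the density of $c$, define the surface integrals

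$$\pi_B=\int_{\partial N_B}\varphi\ \le\ \frac{n}{\tau\sqrt{2\pi}},\qquad \Pi=\sum_{B:\ v_B\in X\cap K}\pi_B .$$

The numbers $\pi_B$ do not depend on $b$.

*Step 1. For fixed $b$,*

$$\mathsf P(F\mid b)\le 2\varepsilon\rho\,\Pi+3\varepsilon\rho\sqrt n/\tau .\tag{2.6}$$

We may assume that $X\cap K\ne\emptyset$. Let $K'$ be a polytope containing $K$ in its interior, and put $Q=X\cap K'$. The map $c\mapsto p_2(c/\varepsilon,Q)$ is Lipschitz and piecewise affine. Its divergence is almost everywhere $D/\varepsilon$, where $D$ is the dimension of the smallest face of $Q$ containing the image point. Gaussian integration by parts, used in this way in [14], gives
$$\mathsf E D=(\varepsilon/\tau)\,\mathsf E\,[g\,p_2(c/\varepsilon,Q)]\le\varepsilon w(K')/\tau .$$
If $x_\varepsilon\in K$ is not a vertex of $X$, then $x_\varepsilon=p_2(c/\varepsilon,Q)$ and $D\ge1$. Letting $K'$ decrease to $K$, we get

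$$\mathsf P(x_\varepsilon\in K,\ x_\varepsilon\text{ is not a vertex}\mid b)\le\varepsilon w/\tau\le\varepsilon\rho\sqrt n/\tau.\tag{2.7}$$

On the rest of $F$, by (2.5), there is almost surely a vertex $v=v_B\in K$ such that exactly one of $c$ and $c-\varepsilon v$ lies in $N_B$. Then $c=q+sv$ with $q\in\partial N_B$ and $s\in[0,\varepsilon]$.

By Markov's inequality, $\|g\|\le\tau/(2\varepsilon\rho)$ except with probability at most $2\varepsilon\rho\sqrt n/\tau$. Also $\varepsilon\rho/\tau\le1/2$ by (2.4). When $\|g\|$ satisfies this bound,
$$\frac{\varphi(c)}{\varphi(q)}=\exp\Big(-\frac{s\,gv}{\tau}+\frac{s^2\|v\|^2}{2\tau^2}\Big)\le\exp(5/8)<2 .$$
On each facet of $N_B$ the map $(q,s)\mapsto q+sv$ has Jacobian at most $\rho$. So these $c$ have probability at most $2\varepsilon\rho\pi_B$. Summing over $B$ and adding (2.7) proves (2.6).

*Step 2. Call a basis $B$ $\delta$-clear if $h_j-G_jv_B\ge\delta$ for all $j\notin B$. For fixed $b$, any $\delta>0$, any compact convex $K_1$, and any positive $W\ge w(K_1)$,*

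$$\tau\sum_{B\ \delta\text{-clear},\ v_B\in K_1}\pi_B\ \le\ 4\sqrt n+2\big(nW\sqrt{2L}/\delta\big)^{1/2}.\tag{2.8}$$

Let $N$ be an $n$-dimensional polyhedral cone whose facets have outer unit normals $u_i$ and $\varphi$-measures $\mu_i$. Since $\nabla\varphi=-g\varphi/\tau$, the divergence theorem gives, for each fixed vector $f$,

$$-\sum_i(fu_i)\,\mu_i=\tau^{-1}\,\mathsf E\,[(gf)\,1_{\{c\in N\}}].\tag{2.9}$$

For a feasible basis $B$ and $i\in B$, let $u_{B,i}$ be the unit direction of the edge that leaves $v_B$ by releasing constraint $i$. Let $\ell_{B,i}\in(0,\infty]$ be the length of this edge, and put $\alpha_{B,i}=-G_iu_{B,i}>0$. The vector $u_{B,i}$ is the outer normal of the facet of $N_B$ generated by $B\setminus\{i\}$. Let $\mu_{B,i}$ be the $\varphi$-measure of that facet.

Apply (2.9) to $N_B$ with $f=\sum_{l\in B}G_l$, and sum over the feasible bases. Their cones have disjoint interiors, so

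$$\sum_{B,i}\alpha_{B,i}\,\mu_{B,i}\le\frac n\tau\,\mathsf E\max_l|G_lg|\le\frac{n\sqrt{2L}}\tau .\tag{2.10}$$

Next put $r=W/\sqrt n$. The closed $r$-neighborhood $K_2$ of $K_1$ has $w(K_2)\le2W$. Take a polytope $K'\supset K_2$ and put $Q=X\cap K'$, which we may assume nonempty. Apply (2.9) to the normal cone of $Q$ at each vertex $v$, with $f=v$, and sum. The two ends of an edge together contribute its length times the $\varphi$-measure of its normal cone. The total is at most $w(K')/\tau$.

If $v_B\in K_1$, the edge $(B,i)$ meets $K'$ in an edge of $Q$ of length at least $\min\{\ell_{B,i},r\}$, whose normal cone has measure at least $\mu_{B,i}$. Each edge of $Q$ arises in this way at most twice. Letting $K'$ decrease to $K_2$, we get

$$\sum_{B,i:\ v_B\in X\cap K_1}\min\{\ell_{B,i},r\}\,\mu_{B,i}\le4W/\tau.\tag{2.11}$$

Now consider the pairs $(B,i)$ with $B$ as in (2.8). By (2.11), those with $\ell_{B,i}\ge r$ have total measure at most $4\sqrt n/\tau$.

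For any other pair, the edge ends at a feasible basis $B'=(B\setminus\{i\})\cup\{j\}$. The map $(B,i)\mapsto(B',j)$ is one-to-one, $\mu_{B',j}=\mu_{B,i}$, and
$$\ell_{B,i}\,\alpha_{B',j}=h_j-G_jv_B\ge\delta .$$
Thus $\mu_{B,i}\le\delta^{-1/2}(\ell_{B,i}\mu_{B,i})^{1/2}(\alpha_{B',j}\mu_{B',j})^{1/2}$. The Cauchy–Schwarz inequality, (2.10) and (2.11) now give (2.8).

*Step 3. Let $\delta=\sigma/(32nL^{3/2})$ and $K_1=K+[0,\delta]^n$. For each basis $B$,*

$$\mathsf P(v_B\in X\cap K)\le2\,\mathsf P(B\text{ is }\delta\text{-clear},\ v_B\in K_1)+3\exp(-nL).\tag{2.12}$$

Put $H=-\ln\Phi$ and $\psi=\phi/\Phi=-H'$. We first show that on the whole real line

$$\psi^2\le2H,\qquad \psi\le5\sqrt L\,H+\exp(-L).\tag{2.13}$$

For a standard normal $Y$ we have $\psi(a)=\mathsf E[-Y\mid Y\le a]$. Jensen's inequality gives
$$\exp(\psi(a)^2)\le\mathsf E[\exp(-\psi(a)Y)\mid Y\le a]\le\exp(\psi(a)^2/2)/\Phi(a),$$
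which is the first bound. For the second there are three cases.

- If $a\le0$, then $H\ge1/2$, so $\psi\le\sqrt{2H}\le2H$.
- If $0<a\le\sqrt{2L}$, the Mills ratio bound $\phi(a)\le(a+1)(1-\Phi(a))$ gives $\psi\le2(a+1)H\le5\sqrt L\,H$.
- If $a>\sqrt{2L}$, then $\psi\le2\phi\le\exp(-L)$.

Let $I$ index the rows of $A$ in $B$. Let $J$ be the set of $j\in S$ whose sign constraint is not in $B$. For the rows $i\notin I$ of $A$, put $t_i=|A_ie_J|$. By (2.2), fewer than $n$ of the $t_i$ exceed 1, and the squares of these sum to at most $n$.

Let $E_0$ and $E_2$ be the events on the left and right of (2.12). Let $E_1$ be the part of $E_0$ on which
$$b_i-A_iv_B\ge\delta(1+t_i)\quad\text{for all } i\notin I .$$

Condition on $b_I$, which fixes $v_B$. Suppose that $v_B$ lies in $K$ and satisfies the sign constraints, since otherwise $E_0$ cannot occur. The conditional probabilities of $E_0$ and $E_1$ are $\exp(-\Psi(0))$ and $\exp(-\Psi(\delta/\sigma))$, where
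$$\Psi(s)=\sum_{i\notin I}H\Big(\frac{b_i^0-A_iv_B}\sigma-s(1+t_i)\Big).$$
Use (2.13), with the Cauchy–Schwarz inequality for the terms having $t_i>1$. This gives
$$\Psi'\le10\sqrt L\,\Psi+\tfrac12+\sqrt{2n\Psi}.$$
The right side is at most $16nL^{3/2}$ as long as $\Psi\le nL+\frac12$. Hence $\Psi(0)\le nL$ implies $\Psi(\delta/\sigma)\le\Psi(0)+\frac12$. Consequently
$$\mathsf P(E_0)\le\exp(\tfrac12)\,\mathsf P(E_1)+\exp(-nL).$$

Now translate $\xi$ by the vector $\Delta$ which equals $\delta A_Ie_J/\sigma$ on $I$ and vanishes elsewhere. This moves $v_B$ to $v_B+\delta e_J$, and so carries $E_1$ into $E_2$. By (2.2), $\|\Delta\|\le\delta\sqrt n/\sigma$. Except with probability at most $\exp(-nL)$ we have $\xi\Delta\le\|\Delta\|\sqrt{2nL}$, and then the translation multiplies the density by
$$\exp(-\xi\Delta-\|\Delta\|^2/2)\ge\exp(-0.03).$$
So $\mathsf P(E_1)\le\exp(0.03)\,\mathsf P(E_2)+\exp(-nL)$, and (2.12) follows.

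*Step 4.* Multiply (2.12) by $\pi_B$ and sum over the bases, of which there are at most $(m+n)^n=4^{-n}\exp(nL)$. Apply (2.8) with $W=w+\sigma\ge w(K_1)$. Since $4(32\sqrt2)^{1/2}<27$, we obtain
$$\tau\,\mathsf E\,\Pi\le8\sqrt n+27\,nL\sqrt{1+w/\sigma}+1 .$$
By (2.6) and (2.4),
$$\mathsf P(F)\le\frac{\varepsilon\rho}\tau\Big(19\sqrt n+2+54\,nL\sqrt{1+w/\sigma}\Big)\le\frac{65\,\varepsilon\rho\,nL}\tau\sqrt{1+w/\sigma}\le\eta.\qquad\square$$

The 1-norm ball of radius $R$ has $w\le R\sqrt{2L}$, and the 2-norm ball has $w\le R\sqrt n$. Substitution in (2.4) gives the following.

**2.2 Corollary** *Assume (2.2) and (2.3), and let $R\ge\sigma$ and $\eta\in(0,1)$. The conclusions of Theorem 2.1 hold for*

$$K=\{x\mid\|x\|_1\le R\},\qquad \varepsilon_0=\frac{\eta}{100\,L^{5/4}}\cdot\frac{\tau\sqrt\sigma}{nR^{3/2}},\tag{2.14}$$

*and also for*

$$K=\{x\mid\|x\|\le R\},\qquad \varepsilon_0=\frac{\eta}{100\,L}\cdot\frac{\tau\sqrt\sigma}{n^{5/4}R^{3/2}}.\tag{2.15}$$

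Suppose that $S=\{1,\dots,n\}$ and $X\ne\emptyset$. By quadratic programming duality [12, (2.7)–(2.8)], the projection $p_2(c/\varepsilon_0,X)$ equals $(c+v-A^Tu)/\varepsilon_0$ for any solution of
$$\min_{(u,v)\ge0}\ \tfrac12\|A^Tu-v-c\|^2+\varepsilon_0bu .$$
This is the problem treated by the successive overrelaxation algorithm of [12]. For perturbed data, Corollary 2.2 supplies the parameter of that algorithm in advance.

## 3. Normal solutions that require a small parameter

We now show that the order of (2.14) cannot be improved, apart from logarithms.

**3.1 Theorem** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $S\subset\{1,\dots,n\}$, $\sigma,\tau>0$ and $R/\sigma\ge n(\ln n)^4$. Then there are a matrix $A$ satisfying (2.2), with $m\le R/\sigma$ rows, and vectors $b^0,c^0$, such that under (2.3) the following holds with probability at least $0.99$. The set $X$ is a nonempty subset of $\{x\ge0\mid\|x\|_1\le R\}$, and no*

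$$\varepsilon\ \ge\ \Big(\ln\frac R\sigma\Big)^7\,\frac{\tau\sqrt\sigma}{nR^{3/2}}$$

*is exact.*

The program will be a product of $\beta$ blocks with $d+2$ variables each, where
$$\lambda=3\sqrt{\ln n},\qquad\beta=\lceil\lambda^3\rceil,\qquad d=\lfloor n/\beta\rfloor-2,\qquad m_0=1000\,d .$$
Throughout, $n$ is large. The letter $C$ denotes absolute constants that may change from line to line, and $o(1)$ refers to $n\to\infty$, uniformly in all other parameters.

We use two standard facts, for which see [4]. First, a 1-Lipschitz function of a standard Gaussian vector falls below its mean by more than $t$ with probability at most $\exp(-t^2/2)$. Second, for $M\ge N$, all singular values of an $M\times N$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt M$, except with probability at most $2\exp(-t^2/2)$.

A *group* consists of a standard Gaussian vector $\gamma\in\mathbb R^{m_0}$ and an independent $m_0\times d$ matrix $V$ with independent $N(0,1/d)$ entries. The first lemma collects familiar properties of such matrices. Part (c) is an estimate of the type due to Kashin [10].

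**3.2 Lemma** *With probability $1-o(1)$ a group is regular, meaning that:*

*(a) $|\gamma_i|\le\lambda$ and $\|V_i\|\le2$ for all $i$, and $\|V\|\le64$;*

*(b) $\max_i(\gamma_it+V_iu)\ge\frac15\|(t,u/\sqrt d)\|$ for all $(t,u)\in\mathbb R^{1+d}$;*

*(c) $\|\omega\|\le C_0(\|\omega\|_1/\sqrt d+\|V^T\omega\|)$ for all $\omega\in\mathbb R^{m_0}$, where $C_0$ is an absolute constant.*

**Proof** The matrix $\Gamma=(\gamma,\sqrt d\,V)$ is standard Gaussian, so $\|\Gamma\|\le2\sqrt{m_0}$ with probability $1-o(1)$. This and a union bound over the rows give (a).

For a unit vector $y$, the variable $f(y)=\|(\Gamma y)_+\|_1/m_0$ has mean $(2\pi)^{-1/2}>0.398$. It is an $m_0^{-1/2}$-Lipschitz function of $\Gamma y$, so $\mathsf P(f(y)<0.3)\le\exp(-4.8d)$. The unit sphere has a $\frac1{20}$-net of at most $41^{d+1}$ points, and $f$ is 2-Lipschitz in $y$ when $\|\Gamma\|\le2\sqrt{m_0}$. Hence $f\ge0.2$ on the whole sphere with probability $1-o(1)$. This gives (b).

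Let $j=\lfloor\alpha d\rfloor$, where $0<\alpha\le1/16$ is an absolute constant so small that $\binom{m_0}{j}\le\exp(d/64)$. By a union bound, with probability $1-o(1)$ every set of $j$ rows of $V$ has least singular value at least $1/2$. Write $\omega=\omega'+\omega''$, where $\omega'$ retains the $j$ entries of largest modulus. Then
$$\|\omega''\|\le\|\omega\|_1/\sqrt j,\qquad \|\omega'\|\le2\|V^T\omega'\|\le2\|V^T\omega\|+128\|\omega''\| ,$$
which gives (c). $\square$

With a group and an independent standard Gaussian vector $\xi$ we associate the program

$$\text{maximize } z'+rt'+fu\quad\text{subject to}\quad z'e+t'\gamma+Vu\le\xi,\tag{3.1}$$

in the variables $(z',t',u)\in\mathbb R^{d+2}$. Call a basis $B$ *strictly optimal* if its multipliers and all slacks outside $B$ are positive. There is at most one such basis. For fixed $r$ and $f$, almost surely one exists whenever (3.1) is solvable, because $\xi$ and the points $(\gamma_i,V_i)$ have densities.

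Let $D_B$ be the distance from $\gamma_B$ to the column space of the $(d+2)\times(d+1)$ matrix $(e,V_B)$. For a fixed $B$ this is the modulus of a standard normal variable. The next lemma shows that it remains small when $B$ is selected by optimization.

**3.3 Lemma** *For every $f\in\mathbb R^d$,*
$$\int_{-\infty}^\infty\mathsf P\big((3.1)\text{ has a strictly optimal basis }B\text{ with }D_B>\lambda\big)\,dr\le3/\lambda .$$

**Proof** Condition on $V$ and fix $B$. Almost surely $U=(e,V_B)$ has rank $d+1$. Let $\nu$ be a unit vector orthogonal to its columns, and write
$$\gamma_B=\gamma'+a\nu,\qquad\xi_B=\xi'+a'\nu,$$
with $\gamma',\xi'$ orthogonal to $\nu$. Then $D_B=|a|$. Condition also on $\gamma'$, $\xi'$ and the entries of $\gamma,\xi$ outside $B$. The numbers $a,a'$ remain independent and standard normal.

Let $y'$ be the solution of $U^Ty'=(1,f)$ orthogonal to $\nu$. The basic solution and its multiplier vector $y$ are given by
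$$t'=a'/a,\qquad U(z',u)=\xi'-t'\gamma',\qquad y=y'+q\nu,\qquad q=(r-\gamma'y')/a .$$
So strict optimality of $B$ is a condition on $(t',q)$ alone.

In the variables $(a,t',q)$, the measure $\phi(a)\phi(a')\,da\,da'\,dr$ becomes
$$\frac{a^2}{2\pi}\exp\Big(-\frac{a^2(1+t'^2)}2\Big)\,da\,dt'\,dq .$$
For fixed $(t',q)$, the normalized law of $a$ has second moment $3/(1+t'^2)\le3$. Thus the part where $|a|>\lambda$ carries at most the fraction $3/\lambda^2$ of $\int\mathsf P(B\text{ is strictly optimal})\,dr$.

Sum over $B$. If a strictly optimal basis exists, then $r=\gamma_By$ with $y\ge0$ and $ey=1$. Hence the sum of these integrals is at most
$$\mathsf E(\max_i\gamma_i-\min_i\gamma_i)\le2\sqrt{2\ln m_0}\le\lambda .\qquad\square$$

The last lemma limits the probability that a Gaussian point of a cone stays away from many facets at once.

**3.4 Lemma** *Let $G$ be a nonsingular matrix with rows of norm at most 3. Let $c=c^0+g$ and define $y$ by $G^Ty=c$. For $T>0$, call an index $i$ tame if $y_i\le T$ and $|G_ig|\le T$. Then for each fixed vector $q\ge0$,*
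$$\mathsf E\Big[1_{\{y\ge q\}}\sum_{i\text{ tame}}q_i\Big]\le T\exp(6T^2)\,\mathsf P(y\ge0).$$

**Proof** Put
$$E_i=\{y\ge q,\ i\text{ is tame}\},\qquad E_i'=\{0\le y_i<q_i,\ y_l\ge q_l\text{ for }l\ne i\}.$$
Consider a line parallel to the $y_i$-axis that meets $E_i$. It meets $E_i$ in length at most $T$, and $E_i'$ in length $q_i$. Passing along it from a point of $E_i$ to a point of $E'_i$ replaces $c$ by $c-tG_i$ with $0\le t\le T$. This multiplies the density by
$$\exp(tG_ig-t^2\|G_i\|^2/2)\ge\exp(-6T^2).$$
Hence $q_i\mathsf P(E_i)\le T\exp(6T^2)\mathsf P(E_i')$. The sets $E_i'$ are disjoint subsets of $\{y\ge0\}$, so the lemma follows by summation. $\square$

**Proof of Theorem 3.1** We work with unit noise and a random matrix. At the end we fix the matrix and rescale. Put $\Lambda=\ln(R/\sigma)$, and define $k>0$ and $Z$ by
$$500\,nk^2=\frac R{\sigma\Lambda^2},\qquad Z=50k^2 .$$
The hypothesis on $R/\sigma$ gives $k\ge\lambda$ for large $n$. Let $\Theta$ be the set of integer multiples of $\lambda^2$ in $[-k,k]$. Then $k/\lambda^2\le|\Theta|\le k$.

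*Step 1. One block.* The variables are $(z,s,u)\in\mathbb R\times\mathbb R\times\mathbb R^d$, and we write $t=s/(dk)$. For each $\theta\in\Theta$ take an independent group $(\gamma^\theta,V^\theta)$ and impose

$$z+(\theta+\gamma_i^\theta)(t-2\theta)+V_i^\theta u\le-\theta^2+\xi_i^\theta,\qquad i=1,\dots,m_0 .\tag{3.2}$$

Delete each constraint with $|\gamma^\theta_i|>\lambda$ or $\|V_i^\theta\|>2$. The remaining rows $(1,(\theta+\gamma_i^\theta)/(dk),V_i^\theta)$ have norm at most 3, and their second entries have modulus at most $2/d$. Add the box constraints
$$\pm z\le Z,\qquad\pm s\le dZ,\qquad\pm u_j\le Z,$$
each with its own unit noise on the right. The cost is $c=(c_z,c_s,c_u)=(50d,0,0)+g$. Put
$$\mathcal C=\{c\mid |c_z-50d|\le1,\ |c_s|\le52,\ \|c_u\|\le2\sqrt d\}.$$

We use $G_B$, $v_B$ and $N_B$ as in Section 2. Call a basis $B$ of the block *good* if:

- it lies in a single regular group and has $D_B\le\lambda$;
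- all other constraints of the block are slack at $v_B=(z,s,u)$;
- $|z|\le Z$ and $\|u\|_\infty\le Z$.

Goodness does not depend on $c$. We claim that, over the groups and all the noise,

$$\mathsf P\big(c\in\mathcal C\cap N_B\text{ for some good }B\big)\ge\frac1{C\lambda^2}.\tag{3.3}$$

Fix $\theta$, and fix $c_z$ with $|c_z-50d|\le1$. Substitute $t=2\theta+t'$ and $z=z'-\theta t'-\theta^2$. With superscripts omitted, a constraint of the group $\theta+\Delta$ becomes

$$z'+\gamma_it'+V_iu+\Delta(t'-2\gamma_i)-\Delta^2\le\xi_i .\tag{3.4}$$

So maximizing the objective over the group $\theta$ alone, before deletions, is the program (3.1) with
$$r=dkc_s/c_z-\theta,\qquad f=c_u/c_z .$$
Fix also $r\in[-\frac1{20},\frac1{20}]$, which forces $|c_s|\le52$. With probability $1-o(1)$ the group $\theta$ is regular, $\|c_u\|\le2\sqrt d$, and the noise in this group and in the box is at most $\lambda$ in modulus. In that case nothing has been deleted from the group, and $\sqrt d\,\|f\|\le1/20$.

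Write $Y=\|(t',u/\sqrt d)\|$. Then $|rt'+fu|\le Y/10$, and by Lemma 3.2(b) each feasible point of (3.1) has $z'\le\lambda-Y/5$. The point $(-\lambda,0,0)$ is feasible. Hence (3.1) is solvable, and its solution satisfies
$$Y\le20\lambda,\qquad|z'|\le3\lambda .$$

The joint law of $V^\theta$ and $c_u$ is invariant under rotations of $\mathbb R^d$, and so is the law of the $u$-part of the solution. The usual bound for spherical caps then gives $\|u\|_\infty\le\lambda\|u\|/\sqrt d$, except with probability at most $2d\exp(-\lambda^2/2)$. Thus
$$|z|\le24k^2,\qquad|s|\le22dk^2,\qquad\|u\|_\infty\le20k^2,$$
and the box constraints are slack.

For an undeleted constraint of another group we have $|\Delta|\ge\lambda^2$ and $|\gamma_i|\le\lambda$. At the solution, the left side of (3.4) is therefore at most $V_iu-\Delta^2/2$. Since the groups are independent, given the solution each $V_iu-\xi_i$ is a centered normal variable of variance at most $1+400\lambda^2$. So the probability that some such constraint is not slack is at most

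$$m_0\sum_{l\ne0}\exp(-l^4\lambda^6/C)=O(1/n).\tag{3.5}$$

We have shown that, for each $r$ in the interval, with probability $1-o(1)$ we have $c\in\mathcal C\cap N_B$ for the strictly optimal basis $B$ of (3.1), and this basis is good provided that $D_B\le\lambda$. By Lemma 3.3, the probability of obtaining a good basis has integral at least $\frac1{10}-o(1)$ over the interval.

Given $c_z$, the variable $r$ is independent of the other data, and its density on the interval is at least $49\phi(52)/k$. The events $|r|\le\frac1{20}$ are disjoint for different $\theta$. Summing over $\Theta$ and integrating over $c_z$ proves (3.3).

*Step 2. The threshold of a block.* Translate the block by
$$o_\chi=(2Z,\ \chi dZ,\ 2Ze),\qquad\chi\in\{2,4\},$$
and put $\varepsilon_1=\lambda^4d^{-5/2}k^{-3}$.

Fix the groups and the right-hand side, and let $B$ be good. Define $\omega^\chi$ by $G_B^T\omega^\chi=v_B+o_\chi$. The difference $\zeta=\omega^4-\omega^2$ satisfies
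$$e\zeta=0,\qquad V_B^T\zeta=0,\qquad\gamma_B\zeta=2d^2kZ .$$
Hence $2d^2kZ\le D_B\|\zeta\|\le\lambda\|\zeta\|$. For at least one value $\chi=\chi(B)$, the vector $\omega=\omega^\chi$ therefore satisfies

$$\|\omega\|\ge d^2kZ/\lambda .\tag{3.6}$$

By goodness, $e\omega\ge0$ and $\|V_B^T\omega\|\le3Z\sqrt d=o(\|\omega\|)$. Lemma 3.2(c), applied to $\omega$ extended by zeros, gives

$$\|\omega_+\|_1\ge\tfrac12\|\omega\|_1\ge\sqrt d\,\|\omega\|/(4C_0).\tag{3.7}$$

Suppose that $c=G_B^Ty\in\mathcal C\cap N_B$. Then $y\ge0$ and $ey=c_z\le51d$. Also $\|G_Bg\|^2\le Cd$ by Lemma 3.2(a). For $T\ge1$, at most $Cd/T$ indices fail to be tame, and these contribute at most $\sqrt{Cd/T}\,\|\omega\|$ to $\|\omega_+\|_1$. Taking for $T$ a large absolute constant, we get from (3.6) and (3.7)
$$\varepsilon_1\sum_{i\text{ tame}}(\omega_+)_i\ \ge\ \varepsilon_1\sqrt d\,\|\omega\|/(8C_0)\ \ge\ \lambda^3/C .$$

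If $c$ is interior to $N_B$, then $v_B+o_\chi$ is the only solution of the translated block. By (2.5), exactness of $\varepsilon_1$ requires $y\ge\varepsilon_1\omega$, and hence $y\ge\varepsilon_1\omega_+$. Lemma 3.4 with $q=\varepsilon_1\omega_+$ yields, for probabilities taken over $c$,
$$\mathsf P\big(c\in\mathcal C\cap N_B,\ \varepsilon_1\text{ is exact for }\chi(B)\big)\le C\lambda^{-3}\,\mathsf P(c\in N_B).$$

The cones of good bases have disjoint interiors. Sum over these bases, average over the groups and the right-hand side, and use (3.3). We obtain

$$\sum_{\chi\in\{2,4\}}\mathsf P\big(\text{the block is nonempty and }\varepsilon_1\text{ is not exact for }\chi\big)\ge\frac1{C\lambda^2}.\tag{3.8}$$

*Step 3. Fixing the matrix.* There are at most $nk$ rows $V_i^\theta$. By a union bound, except with probability at most $2(nk)^{-n}$, every matrix formed from at most $n$ of them has norm at most

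$$4\sqrt{(n/d)\ln(nk)}\le C\Lambda^{5/4}.\tag{3.9}$$

In view of (3.8), we can fix $\chi$ and groups satisfying (3.9) so that, over the noise alone, the block is nonempty and $\varepsilon_1$ is not exact with probability at least $1/(C\lambda^2)$.

For these groups the block is nonempty with probability $1-O(1/n)$. Indeed, before translation the point $(-\lambda,0,0)$ is feasible with that probability, by (3.4) with $\theta=0$ and the estimate (3.5). With probability $1-O(1/n)$ the noise in the box is at most $\lambda$ in modulus. The translated block then lies in the positive orthant, and its points have 1-norm at most $10(d+2)Z$.

*Step 4. The product.* Take the product of $\beta$ copies of this block with independent noise. Fewer than $\beta$ of the $n$ variables remain. Give each of them mean cost 0 and the noisy constraints $Z\le x_j\le3Z$.

With probability $1-o(1)$ the product is nonempty, lies in the positive orthant, and has all its points of 1-norm at most $10nZ=R/(\sigma\Lambda^2)$. Sign constraints then do not change it. A parameter is exact for a product only if it is exact for each factor. So $\varepsilon_1$ is exact with probability at most
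$$\big(1-1/(C\lambda^2)\big)^\beta+o(1)=o(1).$$

The constraint matrix $A'$ has at most $1002nk\le R/\sigma$ rows, each of norm at most 3. It is the sum of a block diagonal matrix made of the rows $V^\theta_i$ and a matrix whose rows have 1-norm at most 2. By (3.9),
$$\|A'_Ie_J\|\le C\Lambda^{5/4}\sqrt n\qquad\text{for } |I|\le n\text{ and all }J .$$
Hence $A=A'/\Lambda^2$ satisfies (2.2).

Finally, multiply the right-hand side by $\sigma$ and the cost by $\tau$. The data now have the form (2.3). The feasible set is dilated by $\sigma\Lambda^2$, so its points have 1-norm at most $R$. The value $\varepsilon_1$ becomes
$$\frac{\tau\varepsilon_1}{\sigma\Lambda^2}\le C\lambda^{23/2}\Lambda\,\frac{\tau\sqrt\sigma}{nR^{3/2}}\le\Lambda^7\,\frac{\tau\sqrt\sigma}{nR^{3/2}} ,$$
where we used $d\ge n/(C\lambda^3)$ and $\lambda\le3\sqrt\Lambda$. If this value is not exact, then no larger value is exact. $\square$

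Theorem 3.1 also shows why the right-hand side must be perturbed. Fix $n\ge n_0$ and $R=\tau=1$, let $\sigma$ tend to 0, and for each $\sigma$ fix a suitable realization of $b$. This gives polytopes in the unit ball whose thresholds are arbitrarily small, with probability at least $0.99$, under unit noise in the cost alone.

For a bound on the 1-norm, (2.14) and Theorem 3.1 agree up to logarithmic factors throughout the range of that theorem. For a bound on the 2-norm, (2.15) and Theorem 3.1 agree in the powers of $\sigma$, $\tau$ and $R$, but they leave the power of $n$ between $1$ and $5/4$.
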